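\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\nc}{\newcommand}
\nc{\ket}[1]{|#1\rangle}
\nc{\bra}[1]{\langle#1|}
\nc{\tr}{\operatorname{Tr}}
\nc{\ox}{\otimes}
\nc{\1}{\mathds{1}}
\nc{\ve}{\varepsilon}
\nc{\cB}{\mathcal B}\nc{\cC}{\mathcal C}\nc{\cD}{\mathcal D}\nc{\cE}{\mathcal E}
\nc{\cM}{\mathcal M}\nc{\cN}{\mathcal N}\nc{\cP}{\mathcal P}\nc{\cQ}{\mathcal Q}
\nc{\cR}{\mathcal R}\nc{\cS}{\mathcal S}\nc{\cT}{\mathcal T}\nc{\cZ}{\mathcal Z}
\nc{\Kb}{\overline K}

\begin{document}

\title{Entanglement-assisted channel simulation\\ at average-case cost using catalysts}
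\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum channel serves as a catalyst, the channel that is handed back can depend on the input of the channel being simulated. We ask how the power of catalysis depends on the set $K$ of inputs for which exact return is required. We answer this for finite-dimensional channels with entanglement or non-signaling assistance. One use of a channel $\cN$ of nonzero capacity catalytically simulates $\cM$, with arbitrarily small diamond-norm error, if and only if the entanglement-assisted capacity of $\cN$ is at least the mutual information of $\cM$ on every state in the linear span of $K$. For return on the maximally mixed input, as defined by Fang and Liu, the cost is the mutual information of the Choi state of $\cM$. This disproves their capacity criterion, and we give an elementary classical counterexample. The capacity criterion holds for all channels precisely when $K$ is tomographically complete. When the capacity of $\cN$ lies strictly between the catalytic cost and the capacity of $\cM$, the optimal error with a $q$-qubit catalyst is $\Theta(1/q)$.
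\end{abstract}

\section{Introduction}

Simulating one quantum channel with another is a basic task of quantum communication. With free entanglement and many channel uses, its cost is governed by the mutual information $I(\cM,\rho)$ between the output of the target channel $\cM$ and a purification of its input $\rho$. The maximum $I(\cM)=\max_\rho I(\cM,\rho)$ is the entanglement-assisted capacity~\cite{BSST}. By the quantum reverse Shannon theorem~\cite{BDHSW,BCR}, it is also the communication rate needed to simulate $\cM$ on all inputs. A simulation that only has to work on independent copies of $\rho$ needs the smaller rate $I(\cM,\rho)$~\cite{BDHSW}. We call these the worst-case and average-case costs.

Catalysis~\cite{JP,review} often turns such asymptotic laws into single-copy laws. A clock construction of Duan, Feng, Li and Ying~\cite{Duan} converts a many-copy protocol into a one-copy protocol with an auxiliary system whose marginal is returned exactly. This gives one-shot meanings to free energy, entanglement entropy and von Neumann entropy~\cite{SS,KDS,Wilming}; see Ref.~\cite{APS} for a general equivalence and Ref.~\cite{RT} for bounds on the catalyst. Channels can be catalysts too~\cite{FL,MB}. In their work on catalytic distillation, Fang and Liu~\cite[Sec.~2.5]{FL} defined correlated catalysis for channels and adapted the clock construction to it. They stated that $\cN$ can be catalytically transformed into $\cM$ if and only if $I(\cN)\ge I(\cM)$.

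Their definition involves a choice that does not arise for a single state. A joint channel has no canonical marginal, because what happens on the catalyst wire may depend on what enters the target wire. Fang and Liu require the catalyst to be returned for one reference input. One could instead require this for all inputs, or for all inputs of a given mean energy. In every case the simulation must be accurate in diamond norm, so the returned catalyst is almost the same for all inputs. Does it matter on which inputs the return is \emph{exact}? A related question, the robustness of a catalyst state to changes of the source state, was studied in Ref.~\cite{Son}. We know of no earlier treatment of the question for catalyst channels.

In this work we show that this choice determines the cost. If $I(\cN)>0$ and exact return is required on a set $K$ of inputs, then the transformation is possible if and only if $I(\cN)\ge I(\cM,\rho)$ for every state $\rho$ in the span of $K$ (Table~\ref{tab}). With a single reference input, a catalyst therefore provides worst-case accuracy at average-case cost, and the ``only if'' part of the theorem of Ref.~\cite{FL} is false. With return on all inputs the capacity criterion is true. Its ``if'' part then goes beyond Ref.~\cite{FL}, whose catalyst is guaranteed to be returned on one input only. We also find the optimal scaling of the error with the catalyst size when $I(\cN)$ lies strictly between the catalytic cost and $I(\cM)$.

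\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Inputs with exact return & Necessary and sufficient condition\\
\midrule
one state $\rho$ & $I(\cN)\ge I(\cM,\rho)$\\
all states with $\tr H\rho=E$ & $I(\cN)\ge \max_{\tr H\rho=E}I(\cM,\rho)$\\
all states & $I(\cN)\ge I(\cM)$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}, for $I(\cN)>0$. In every row the simulation error is measured in diamond norm, over all inputs.}
\label{tab}
\end{table}

The main difficulty is exactness. For a deterministic classical channel, one can combine a variable-length code with a buffer, an old idea in source coding~\cite{Jelinek}. General quantum channels have no one-shot variable-length codes close to the mutual information~\cite{AGHY}. Block codes for the reverse Shannon theorem have small errors, but these errors may signal between channel uses, which spoils exact return. Requiring the simulation to be perfect outside a rare event can raise the rate above $I(\cM)$~\cite{RLBT}. We construct a variable-length block code that implements exactly a \emph{mixture of product channels}, together with a gentle test that cannot distinguish the states of $K$ from one another.

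\section{Results}

\subsection{Preliminaries: channel catalysts and return sets}

All systems are finite dimensional, and logarithms are natural. The length of a message is the logarithm of its alphabet size. We write $\Delta(\cE,\cE')=\frac12\|\cE-\cE'\|_\diamond$, and $\pi$ for the maximally mixed state. For a channel $\cM:A\to B$ and a purification $\varphi_{RA}$ of $\rho$, let
\[
I(\cM,\rho)=I(R:B)_{\cM(\varphi)},\qquad I(\cM)=\max_\rho I(\cM,\rho).
\]
An entanglement-assisted code consists of a shared state, an encoder for the sender Alice and a decoder for the receiver Bob. A non-signaling-assisted code may use any bipartite operation that signals in neither direction~\cite{FWTB}. Our results hold for both classes: the protocols use only entanglement, and the converses allow non-signaling assistance.

\begin{definition}[Catalysis with a return set]\label{def}
Let $\cN$ and $\cM:A\to B$ be channels, and let $K$ be a nonempty set of states on $A$. A \emph{$K$-catalytic transformation} of $\cN$ into $\cM$ with error $\ve$ consists of a channel $\cC:X\to Y$ and a code $\Pi$ such that $\cP=\Pi[\cN\ox\cC]:AX\to BY$ satisfies
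\begin{equation}\label{eq:def}
\tr_B\cP(\rho\ox\,\cdot\,)=\cC\quad\text{for all }\rho\in K,
\qquad
\Delta(\cP,\cM\ox\cC)\le\ve .
\end{equation}
The size of the catalyst is $\log\max\{d_X,d_Y\}$. Let $\ve_K(q)$ be the infimum of the errors attainable with size at most $q$. We write $\cN\to_K\cM$ if $\ve_K(q)\to0$ as $q\to\infty$.
\end{definition}

The conditions of Ref.~\cite{FL} are those for $K=\{\pi\}$.\footnote{The vanishing-error limit in Ref.~\cite{FL} is worded in terms of $\cN^{\ox n}$ and $\cM^{\ox n}$, while the proof there uses single copies. For $K=\{\pi\}$ both readings lead to the same criterion: our transformations can be tensored, and the converse~\eqref{eq:conv} can be applied to $n$ copies and divided by $n$.} When $K$ contains all states, the first condition says that $\tr_B\circ\cP=\tr_A\ox\,\cC$, so the target input does not signal to the catalyst.

\subsection{An example: two bits simulate five messages}

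We begin with a classical example that needs no assistance. All proofs are given in Methods.

Let $\cN$ be the noiseless two-bit channel. Let $\cM$ read three bits $a_1a_2a_3$, and output the word $0$ if $a_1=0$ and the word $1a_2a_3$ otherwise. There are five possible outputs, so
\[
I(\cM)=\log5>\log4=I(\cN).
\]
Let $\cC_L$ read $L$ bits and output the first $\ell$ of them, where $\ell$ is uniform on $\{0,\dots,L\}$ and unknown to the sender.

\begin{proposition}\label{prop:ex}
For every $L\ge1$, the catalyst $\cC_L$ gives a $\{\pi\}$-catalytic transformation of $\cN$ into $\cM$ with error $1/(L+1)$.
\end{proposition}

This contradicts Ref.~\cite[Theorem~10]{FL}. The converse argument there applies a continuity bound to $\cM\ox\cC$. The resulting error term is proportional to $\ve$ times the size of the catalyst, and need not vanish.

The mechanism resembles embezzlement~\cite{vDH}, except that the catalyst is returned exactly on the reference input. A long word borrows one bit from the catalyst and a short word repays one. On the uniform input these balance. There is no conflict with the capacity theorem, since a sender who keeps using the five words equally often drains the catalyst.

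\subsection{General theory: the return set determines the cost}

The first condition in~\eqref{eq:def} extends by linearity to the set $\Kb$ of all states in the real linear span of $K$. Define
\[
I_K(\cM)=\max_{\rho\in\Kb}I(\cM,\rho).
\]
Our main result identifies this quantity as the one-shot catalytic cost of $\cM$.

\begin{theorem}\label{thm:main}
Suppose that $I(\cN)>0$, or that $\Kb$ contains a full-rank state. Then
\[
\cN\to_K\cM\quad\Longleftrightarrow\quad I(\cN)\ge I_K(\cM).
\]
\end{theorem}

Inputs outside $\Kb$ are simulated as accurately as those inside, yet they do not contribute to the cost. Every nonempty set of states defined by linear equality constraints is of the form $\Kb$. The theorem thus gives a one-shot meaning to the channel mutual information under any such constraints.

\subsection{Applications to particular return sets}

For the definition of Fang and Liu, the theorem gives a complete answer.

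\begin{corollary}\label{cor:choi}
We have $\cN\to_{\{\pi\}}\cM$ if and only if $I(\cN)$ is at least the mutual information $I(\cM,\pi)$ of the normalized Choi state of $\cM$. Every $\cN$ with $I(\cN)>0$ can be transformed in this sense into channels of arbitrarily large capacity, and the relation is not transitive.
\end{corollary}

Choosing another reference state, or adding a few more, does not restore the capacity criterion. The next statement says exactly what does.

\begin{corollary}\label{cor:tomo}
Fix $A$ and $K$. The equivalence between $\cN\to_K\cM$ and $I(\cN)\ge I(\cM)$ holds for all $\cN$ and all $\cM$ with input $A$ if and only if $K$ spans the Hermitian operators on $A$.
\end{corollary}

In particular, whenever $I(\cN)\ge I(\cM)$, the transformation can be performed with arbitrarily small error while the catalyst is returned exactly for every input.

\subsection{Catalyst size: trading dimension for accuracy}

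In Proposition~\ref{prop:ex} the error is inversely proportional to the size of the catalyst. This is the general law for simulation below capacity.

\begin{theorem}\label{thm:size}
Fix $\cN$, $\cM$ and $K$.
\begin{enumerate}[(i)]
\item If $I(\cN)>I_K(\cM)$, then $\ve_K(q)=O(1/q)$.
\item If $I(\cN)<I(\cM)$, then $\liminf_{q\to\infty}q\,\ve_K(q)\ge\frac12\bigl(I(\cM)-I(\cN)\bigr)$.
\end{enumerate}
Hence $\ve_K(q)=\Theta(1/q)$ whenever $I_K(\cM)<I(\cN)<I(\cM)$.
\end{theorem}

For a single reference state $\rho$ there are therefore three regimes. If $I(\cN)<I(\cM,\rho)$, the error stays bounded away from zero. If $I(\cM,\rho)<I(\cN)<I(\cM)$, it is $\Theta(1/q)$. If $I(\cN)>I(\cM)$, it is $e^{-\Omega(q)}$. The last regime follows from the clock construction and known error exponents, as noted after Lemma~\ref{lem:clock}.

\section{Discussion}

We have found that the inputs on which a catalyst channel is returned exactly determine the cost of catalytic simulation. Closeness in diamond norm cannot replace exact return, because a catalyst of size $q$ can release a constant amount of capacity while changing by only $O(1/q)$. Return on all inputs is the appropriate definition when capacity is meant to be conserved. Return on a smaller set describes a link that serves any request accurately and is sustained by traffic with known statistics. These findings concern the channel part of Ref.~\cite{FL}, and do not bear on its results for state distillation.

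Several questions remain. We have not determined the constant in the $\Theta(1/q)$ law, nor whether $O(1/q)$ is optimal above capacity when return is required on all inputs. Theorem~\ref{thm:main} also leaves out the degenerate case in which $I(\cN)=0$ and $\Kb$ has no full-rank state. There we prove only that the condition is necessary. Finally, a return set must be chosen in every dynamical resource theory. It would be interesting to know whether it has the same effect on the entanglement cost of a channel, or on its work cost~\cite{FBB}.

\section{Methods}

We use the following known facts. Here $h$ is the binary entropy, and $f(\ve)=(1+\ve)h(\ve/(1+\ve))$.
\begin{enumerate}[(F1)]
\item $I(\cM,\rho)$ is concave in $\rho$ and convex in $\cM$. The quantity $I(\cM)$ is additive under tensor products~\cite{AC,BSST} and does not increase under non-signaling-assisted codes~\cite{FWTB,TWH}.
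\item If two states on $RB$ have the same marginal on $R$ and trace distance at most $\ve$, their mutual informations differ by at most $2\ve\log d_R+f(\ve)$~\cite{Winter}.
\item At every fixed rate below $I(\cN)$, classical messages can be sent through $\cN^{\ox n}$ with entanglement assistance and average error $e^{-\Omega(n)}$~\cite{QWW}.
\end{enumerate}
We write $J(\cT)=(\mathrm{id}_R\ox\cT)(\ket\Gamma\bra\Gamma)$ for the Choi operator, where $\ket\Gamma=\sum_i\ket{ii}$. Classical channels measure their input in the computational basis.

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $c$ be the output word of $\cM$, and let $x\in\{0,1\}^L$ be the input of the catalyst to be returned. Alice takes the first $L+2$ bits of the concatenation $c\,x\,0$. She sends the first two through $\cN$ and the rest through $\cC_L$. Bob thus learns the first $\ell+2$ bits.

If $a_1=0$, he outputs $c$ and the prefix of $x$ of length $\min\{\ell+1,L\}$. If $a_1=1$ and $\ell\ge1$, he outputs $c$ and the prefix of length $\ell-1$. If $a_1=1$ and $\ell=0$, he outputs an arbitrary word and the empty prefix. The returned length has distribution
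\[
\frac{(0,1,\dots,1,2)}{L+1}\quad\text{if }a_1=0,
\qquad
\frac{(2,1,\dots,1,0)}{L+1}\quad\text{if }a_1=1 .
\]
The average of these is uniform, so $\cC_L$ is returned exactly on input $\pi$. For every input, $L$ of the $L+1$ equally likely outputs of $\cM\ox\cC_L$ are produced with probability at least $1/(L+1)$ each. The total variation distance is thus at most $1/(L+1)$. For classical channels, its maximum over inputs equals $\Delta$. \qed

\subsection{Proof of the converse bounds in Theorems~\ref{thm:main} and~\ref{thm:size}}

Consider a transformation with error $\ve$ and size at most $q$. For any state $\rho$ on $A$, put $\cC_\rho=\tr_B\cP(\rho\ox\cdot)$. Apply $\cP$ to the product of a purification of $\rho$ on $RA$ and a pure state on $R'X$ that attains $I(\cC_\rho)$. Since $R$ and $R'$ are independent,
\[
I(RR':BY)=I(R:BY)+I(R':BYR)\ge I(R:B)+I(R':Y).
\]
The marginal on $RB$ is $\ve$-close to the output of $\cM$. Facts (F1) and (F2) give
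\begin{equation}\label{eq:conv}
I(\cN)+I(\cC)\ge I(\cP)\ge I(\cM,\rho)+I(\cC_\rho)-2\ve\log d_A-f(\ve).
\end{equation}

If $\rho\in\Kb$, then $\rho$ is an affine combination of states of $K$, so $\cC_\rho=\cC$. The catalyst cancels from~\eqref{eq:conv}. Letting $\ve\to0$ shows that $\cN\to_K\cM$ implies $I(\cN)\ge I_K(\cM)$.

For arbitrary $\rho$ we have $\Delta(\cC_\rho,\cC)\le\ve$, and hence $I(\cC_\rho)\ge I(\cC)-2\ve q-f(\ve)$. Choosing $\rho$ to attain $I(\cM)$ yields
\[
I(\cM)-I(\cN)\le2\ve(q+\log d_A)+2f(\ve).
\]
Along any sequence $q\to\infty$ on which $q\ve$ is bounded, $f(\ve)$ tends to zero. This proves Theorem~\ref{thm:size}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:size}(i)}

We need four lemmas. The first reduces the problem to the construction of a block code.

Consider a channel $\cP_n$ with $n$ \emph{slots} $A_i\to B_i$ and one further input and output. Call it \emph{$K$-causal} if the following holds for every $0\le j<n$. When states $\rho_{j+1},\dots,\rho_n\in K$ are fed to the last $n-j$ slots and the outputs of these slots are discarded, the remaining channel $\cP_j$ does not depend on the states chosen.

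The lemma is a version of the clock construction of Refs.~\cite{Duan,FL}. We make the clock an input, so that Alice knows its value and the catalyst is an ordinary channel from Alice to Bob.

\begin{lemma}\label{lem:clock}
Let $\cB$ be a channel of size $O(n)$ and $\Theta$ an entanglement-assisted code. Suppose that $\cP_n=\Theta[\cN^{\ox n}\ox\cB]$ is $K$-causal and that $\cP_0=\cB$. Suppose also that, for every $j$, the channel $\cP_n$ is within $\ve$ of the tensor product of $\cM$ on slot $j$ with some channel on the other systems. Then there is a $K$-catalytic transformation of $\cN$ into $\cM$ with error $2\ve$ and size $O(n)$.
\end{lemma}

\begin{proof}
Feeding a state of $K$ to the slots after $j$ gives $\Delta(\cP_j,\cQ\ox\cM)\le\ve$ for some channel $\cQ$. Feeding slot $j$ as well gives $\Delta(\cP_{j-1},\cQ)\le\ve$. Hence $\Delta(\cP_j,\cP_{j-1}\ox\cM)\le2\ve$.

Take the catalyst
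\[
\cC=\bigoplus_{j=0}^{n-1}\cP_j\ox\cN^{\ox(n-1-j)},
\]
which measures the sector $j$ of its input and applies the corresponding channel. Alice measures the sector $j$ of the input of the catalyst to be returned. She then uses sector $j+1 \bmod n$ of the borrowed catalyst, whose output also tells Bob the value of $j$.

For $j<n-1$, this sector and the fresh copy of $\cN$ form $\cP_{j+1}\ox\cN^{\ox(n-1-j)}$. For $j=n-1$, they form $\cB\ox\cN^{\ox n}$, which $\Theta$ converts into $\cP_n$. In both cases the target input is routed through slot $j+1$. The resulting channel is
\[
\cP=\bigoplus_{j=0}^{n-1}\cP_{j+1}\ox\cN^{\ox(n-1-j)} .
\]
By $K$-causality, it returns $\cC$ for every $\rho\in K$. It is within $2\ve$ of $\cM\ox\cC$ because this holds in every sector.
\end{proof}

If $K$ is a single state, every block code is $K$-causal. For $I(\cN)>I(\cM)$ we may then take $\cB$ trivial and combine (F3) with the exponentially accurate reverse Shannon theorem of Ref.~\cite{LY}. This gives the regime $e^{-\Omega(q)}$ mentioned after Theorem~\ref{thm:size}.

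Next we express $I_K(\cM)$ through an operator inequality. Let $V:A\to BE$ be a Stinespring isometry of $\cM$. Restrict $B$ and $E$ to the supports of the marginals of $VV^\dagger$, which is harmless because Bob can embed his output at the end. For a full-rank state $\tau$, the marginals $\sigma_B$ and $\omega_E$ of $V\tau V^\dagger$ then have full rank. Put
\[
H_\tau=-\log\tau-V^\dagger(\log\sigma\ox\1-\1\ox\log\omega)V .
\]
Since $I(\cM,\tau)=S(\tau)+S(\sigma)-S(\omega)$, we have $\tr\tau H_\tau=I(\cM,\tau)$. Moreover $H_\tau$ is the gradient of $I(\cM,\cdot)$ at $\tau$, up to a multiple of $\1$.

\begin{lemma}\label{lem:tangent}
For every $\alpha>I_K(\cM)$, there are a full-rank state $\tau$ and a Hermitian operator $G$ such that $\tr G\rho=0$ for all $\rho\in K$ and $H_\tau-G\le\alpha\1$.
\end{lemma}

\begin{proof}
By concavity and the minimax theorem,
\[
\inf_{G\perp K}\max_\rho\,[I(\cM,\rho)-\tr G\rho]=I_K(\cM).
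\]
Choose $G\perp K$ and $\xi>0$ so that the inner maximum is at most $\alpha-\xi d_A$. Let $\tau$ maximize $I(\cM,\rho)-\tr G\rho+\xi\log\det\rho$ over states. It has full rank, so stationarity gives $H_\tau-G+\xi\tau^{-1}=c\1$ for some $c$. Taking the expectation in $\tau$ shows that $c=I(\cM,\tau)-\tr G\tau+\xi d_A\le\alpha$.
\end{proof}

The third lemma simulates a channel with an error of a prescribed form. Bob selects one of many ports, as in probabilistic port-based teleportation~\cite{IH} and in protocols based on convex splitting~\cite{ADJ,OFB,LLL}.

\begin{lemma}\label{lem:exact}
Let $\cT:A\to B$ be a channel with $J(\cT)\le\lambda\,\1\ox\sigma$ for a full-rank state $\sigma$, and let $0<\delta<1$. Then $(1-\delta)\cT+\delta\,\sigma\tr$ can be implemented exactly with shared entanglement and a message taking $O(\lambda\delta^{-2}\log(2d_A/\delta))$ values.
\end{lemma}

\begin{proof}
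Put $W=\sigma^{-1/2}J(\cT)\sigma^{-1/2}$, so that $0\le W\le\lambda\1$ and $\tr_B\sigma W=\1_R$. Let $W_k$ be its copy on $RB_k$, and let $S=\sum_{k=1}^NW_k$. We claim that
\begin{equation}\label{eq:moment}
\bigl\|\tr_{B^N}[\sigma^{\ox N}S^m]\bigr\|\le(N+m\lambda)^m .
\end{equation}
Purify each copy of $\sigma$, and let $P_k$ project onto the $k$th purification. Then $\|P_kW_kP_k\|=1$ and $\|W_kP_k\|^2=\|P_kW_k^2P_k\|\le\lambda$. Also, $P_k$ commutes with $W_l$ for $l\ne k$. In the partial expectation of a word $W_{k_1}\cdots W_{k_m}$, we may therefore insert $P_k$ to the left of the first occurrence of $W_k$ and to the right of the last. An index occurring $i\ge1$ times then contributes at most $\lambda^{i-1}$ to the norm. Now sum over words one letter at a time. Each letter is either new, with at most $N$ choices and weight $1$, or repeated, with at most $m$ choices and weight $\lambda$. This proves~\eqref{eq:moment}.

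Take $m=\lceil6\delta^{-1}\log(2d_A^2/\delta)\rceil$, $N=\lceil4m\lambda/\delta\rceil$ and $c=1+\delta/2$. Define
\[
Z=\sqrt{\sigma^{\ox N}}\,\Bigl(\frac{S}{cN}\Bigr)^m\sqrt{\sigma^{\ox N}} .
\]
By~\eqref{eq:moment}, $d_A\tr Z\le d_A^2(1-\delta/6)^m\le\delta/2$. Let $\beta$ be the state proportional to $\sigma^{\ox N}+d_A\tr_RZ$. We use the scalar inequality $x\le1+x^m$ for $x\ge0$, followed by the bound $Z\le d_A\,\1_R\ox\tr_RZ$, which holds for every positive operator. These give
\[
\frac1N\sum_kJ(\cT)_{RB_k}\ox\sigma^{\ox(N-1)}\le c\,(\1\ox\sigma^{\ox N}+Z)\le c^2\,\1\ox\beta .
\]
Since $(1-\delta)c^2\le1$, the operators $\Omega_k=\frac{1-\delta}{N}J(\cT)_{RB_k}\ox\sigma^{\ox(N-1)}$ satisfy $\sum_k\Omega_k\le\1\ox\beta$.

Alice and Bob share $(\1\ox\sqrt\beta)\ket\Gamma$. Alice measures her input and her share with the effects $(\beta^{-1/2}\Omega_k\beta^{-1/2})^T$, completed to a measurement by an outcome $0$, and sends the result. For $k\ge1$, the induced map from $A$ to Bob's share has Choi operator $\Omega_k$, and Bob outputs $B_k$. These outcomes together implement $(1-\delta)\cT$. Outcome $0$ therefore has probability $\delta$ on every input, and Bob then outputs $\sigma$.
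\end{proof}

The last lemma supplies the variable-length code and the test. Both use a coarse pointer measurement of an additive quantity, in the spirit of Ref.~\cite{Poulin}. Filtering a tensor power of a Stinespring isometry to control its cost also appears in Refs.~\cite{BDHSW,FBB,LLL}. The feature we need is that our filter, summed over its outcomes, is exactly a mixture of product channels.

\begin{lemma}\label{lem:group}
Fix $\alpha>I_K(\cM)$ and $\gamma>0$. For all large $b$, there are an instrument from $A^b$ to $A^b$ with outcomes ``pass'' and ``alarm'' (the \emph{test}), and a one-way entanglement-assisted protocol from $A^b$ to $B^b$ (the \emph{group code}), with the following properties.
\begin{enumerate}[(a)]
\item For each outcome of the test, feeding $\rho\in K$ to any slot and discarding that slot's output leaves a map independent of $\rho$. On a product of states of $K$, the alarm probability is $e^{-\Omega(b)}$.
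\item The message of the group code is either \emph{short}, of length at most $b(\alpha+8\gamma)+O(\log b)$, or \emph{long}, of length $2b\log d_B$. The channel $\cR$ that it implements is a mixture of tensor products of single-slot channels.
\item If the test is followed by the group code, then on every input the probability of a pass followed by a long message is at most $2b^{-2}$.
\item For each slot, the test, including its outcome, is within $O(1/b)$ of the identity on that slot tensored with an instrument on the others. Likewise, $\cR$ is within $O(1/b)$ of $\cM$ on that slot tensored with a channel on the others.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The pointer.} Fix a smooth real function $\phi$ supported in $[-1,1]$, with $\|\phi\|_2=1$. Put $w=\gamma b$ and $\psi(y)=w^{-1/2}\phi(y/w)$. For real $s$, define
\[
\psi_s(y)=e^{sy/2}\psi(y),\qquad \mu_s(dt)=|\widehat{\psi_s}(t)|^2dt,
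\]
where the Fourier transform has kernel $e^{ity}/\sqrt{2\pi}$. The measure $\mu_s$ has mass at most $e^{|s|w}$. The measure $\mu_0$ is a probability measure with $\int t^2\mu_0(dt)=\|\psi'\|_2^2=O(b^{-2})$.

Suppose that $U(\zeta)=\sum_ae^{\zeta a}U_a$ is a finite sum over real numbers $a$, and that $U(it)$ is an isometry for all real $t$. Set $U[z]=\sum_a\psi(z-a)U_a$. The Fourier transform of $e^{sz/2}U[z]$ is $\widehat{\psi_s}(t)\,U(s/2+it)$. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int e^{sz}\,U[z](\cdot)U[z]^\dagger\,dz=\int U(\tfrac s2+it)(\cdot)U(\tfrac s2+it)^\dagger\,\mu_s(dt).
\end{equation}
The case $s=0$ shows that the operators $U[z]$ define an instrument with reading $z$.

\emph{The test.} Take $\tau$ and $G$ from Lemma~\ref{lem:tangent}, and let $g=\|G\|+1$. On $A\ox\mathbb C^2$, define
\[
\widehat G=\begin{pmatrix}G&\sqrt{g^2-G^2}\\ \sqrt{g^2-G^2}&-G\end{pmatrix},
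\qquad T(\zeta)=e^{\zeta\widehat G}(\1\ox\ket0).
\]
The test applies the instrument associated with $T(\zeta)^{\ox b}$ and discards the ancillary qubits. It raises an alarm if its reading $x$ exceeds $2w$.

Since $\widehat G^2=g^2\1$, we have $T(\zeta)=e^{\zeta g}T_++e^{-\zeta g}T_-$, where $T_+^\dagger T_-=0$ and $T_\pm^\dagger T_\pm=(\1\pm G/g)/2$. A slot that is fed $\rho$ and then discarded enters the instrument only through the numbers $\tr T_a\rho T_{a'}^\dagger$, for $a,a'\in\{+,-\}$. They equal $\delta_{aa'}/2$ for every $\rho\in K$. On a product of such states, $x$ is therefore a sum of $b$ independent fair variables $\pm g$ and a noise term of modulus at most $w$. Hoeffding's inequality bounds the alarm probability by $e^{-\gamma^2b/(2g^2)}$. This proves (a).

\emph{The group code.} Define
\[
V(\zeta)=(\sigma^{-\zeta}\ox\omega^{\zeta})\,V\,\tau^{-\zeta},
\qquad \cM_t=\tr_E\bigl[V(it)(\cdot)V(it)^\dagger\bigr].
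\]
Then $\cM_0=\cM$ and $V^\dagger V'(0)=H_\tau$. Consider the instrument associated with $V(\zeta)^{\ox b}$, with $E^b$ discarded. Let $\cT_0$ be its part with reading $z\le z_0:=b\alpha+7w$, and let $\cT_1$ be the rest. By~\eqref{eq:planch},
\[
\cT_0+\cT_1=\int\cM_t^{\ox b}\,\mu_0(dt).
\]
The vector $\sigma^{-1/2}V(-\frac12+it)\ket\Gamma$ on $RBE$ has marginal $\omega^{-1/2+it}\omega\,\omega^{-1/2-it}=\1$ on $E$. Its marginal on $RB$ is thus a projector. Hence the map $\tr_E[V(-\frac12+it)(\cdot)V(-\frac12+it)^\dagger]$ has Choi operator at most $\1\ox\sigma$. Bound the indicator of $z\le z_0$ by $e^{z_0-z}$, and apply~\eqref{eq:planch} with $s=-1$. This gives
\begin{equation}\label{eq:choi}
J(\cT_0)\le e^{z_0+w}\,\1\ox\sigma^{\ox b}.
\end{equation}

Let $\delta=1/b$ and $\cS=\sigma^{\ox b}\tr$. Put $\cT_0'=(1-\delta)\cT_0+\delta\cS$ and $F=\cT_0'^{\,\dagger}(\1)\ge\delta\1$. Alice applies the instrument whose two maps are $\sqrt F(\cdot)\sqrt F$ and $(1-\delta)\cT_1$.
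\begin{itemize}
\item On the first outcome, the parties apply Lemma~\ref{lem:exact} to the channel $\cT_0'(F^{-1/2}\cdot F^{-1/2})$. By~\eqref{eq:choi} we may take $\lambda=be^{z_0+w}$. This is the short message.
\item On the second outcome, Alice replaces her output by $\sigma^{\ox b}$ with probability $\delta$, and then teleports it. This is the long message.
\end{itemize}
The implemented channel is exactly
\begin{equation}\label{eq:R}
\cR=(1-\delta)^2\int\cM_t^{\ox b}\,\mu_0(dt)+\bigl(1-(1-\delta)^2\bigr)\cS ,
\end{equation}
which proves (b).

\emph{Long messages are rare after a pass.} Apply the two pointer instruments in succession to an arbitrary input, obtaining readings $x$ and $z$. Put
\[
Q=\bigl(V(\tfrac s2+it)\ox\1\bigr)\,T(-\tfrac s2+it'),\qquad M(s,t,t')=Q^\dagger Q .
\]
Two applications of~\eqref{eq:planch} give
\[
\mathbb E\,e^{s(z-x)}\le\iint\|M(s,t,t')\|^b\,\mu_s(dt)\,\mu_{-s}(dt').
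\]
We have $M(0,t,t')=\1$ and $\partial_sM(0,0,0)=H_\tau-G\le\alpha\1$. The function $M$ is a finite sum of exponentials that are oscillatory in $t$ and $t'$. Its first and second derivatives are therefore uniformly bounded for $0\le s\le1$. Integrating in $s$ gives, for a constant $C>0$,
\[
\|M(s,t,t')\|\le\exp\bigl(s\alpha+Cs\min\{1,\,s+|t|+|t'|\}\bigr).
\]
Take $s=(\log b)/w$ and $\theta=\gamma/(3C)$, with $b$ so large that $s\le\min\{1,\theta\}$. Both measures $\mu_{\pm s}$ have mass at most $b$. On the square $|t|,|t'|\le\theta$, the integrand is at most $b\,e^{sb\alpha}$. Outside it, the integrand is at most $b^{C/\gamma}e^{sb\alpha}$, while for every fixed $k$,
\[
\mu_{\pm s}(|t|>\theta)\le\theta^{-2k}\|\psi_{\pm s}^{(k)}\|_2^2=O\bigl(b\,(\log b/b)^{2k}\bigr).
\]
Choosing $k$ large gives $\mathbb E\,e^{s(z-x-b\alpha)}\le b^3+o(1)$. If $x\le2w$ and $z>z_0$, then $e^{s(z-x-b\alpha)}>b^5$. Markov's inequality proves (c).

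\emph{Removing one slot.} In the Fourier basis of the pointer, the test is dilated by the isometry $\int dt\,\widehat\psi(t)\ket t\ox T(it)^{\ox b}$. Replacing one factor $T(it)$ by $T(0)=\1\ox\ket0$ changes this isometry by at most $g\,(\int t^2\mu_0(dt))^{1/2}=O(1/b)$ in operator norm. The modified test acts trivially on that slot. Similarly, $\Delta(\cM_t,\cM)=O(|t|)$, so~\eqref{eq:R} gives the statement about $\cR$. This proves (d).
\end{proof}

We can now construct the block code required by Lemma~\ref{lem:clock}. Assume that $I(\cN)>I_K(\cM)$. Choose constants $\alpha>I_K(\cM)$ and $\gamma>0$, and an integer $r$, such that
\begin{equation}\label{eq:rate}
\alpha+8\gamma+\frac{2\log d_B}{r}<I(\cN).
\end{equation}
Divide $n=rb$ slots into $r$ consecutive groups of size $b$. Let $\Sigma=\mathbb Z_{d_B}^2$ be the alphabet of teleportation outcomes. The channel $\cB$, which we call the \emph{buffer}, is a classical channel from $\Sigma^n$ to $\Sigma^n$. It is arbitrary for now.

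\paragraph{The block code.}
Alice receives $A^n$ and a string $u\in\Sigma^n$, and Bob must output $B^n$ and a string. Alice first tests every group. The mode is \emph{normal} if all groups pass, and \emph{alarm} otherwise. She sends a main message, which includes the mode, through $\cN^{\ox n}$. She also sends a string through $\cB$, whose output we call $v$. Each subprotocol uses its own entanglement.
\begin{itemize}
\item In normal mode, Alice runs the group code on the groups in order. She stops after the first group that produces a long message, if there is one. The main message contains $u_1$ and all the group messages produced, with their types. She feeds $(u_2,\dots,u_n,0)$ to the buffer. Bob decodes the groups that were served and outputs $\sigma$ in all remaining slots. His output string is $(u_1,v_1,\dots,v_{n-1})$.
\item In alarm mode, Alice applies $\cM^{\ox n}$ and teleports the outputs, sending the $n$ teleportation outcomes through the buffer. Bob applies the corrections indicated by $v$. His output string is $0^n$.
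\end{itemize}
The main message has length at most $n(\alpha+8\gamma)+2b\log d_B+O(\log n)$. By~\eqref{eq:rate} and (F3), it can be sent with exponentially small average error. We conjugate this transmission by a shared uniformly random permutation of the valid messages. The message is then delivered intact with probability $1-\eta$, and otherwise replaced by an independent uniformly random valid message, where $\eta=e^{-\Omega(n)}$. This defines a code $\Theta$, independent of $\cB$, and a channel $\cP_n=\Theta[\cN^{\ox n}\ox\cB]$.

\paragraph{The block code is $K$-causal.}
Write $\cP_n=\sum_c\cD_c\circ\cE_c$. Here $\cE_c$ is the part of the tests that yields mode $c$, and the channel $\cD_c$ is the rest of the protocol in that mode. We claim that, for every $j$,
\begin{equation}\label{eq:causal}
\tr_{B_{>j}}\circ\,\cD_c=\cD_c^{(j)}\circ\tr_{A_{>j}}
\end{equation}
for some channel $\cD_c^{(j)}$. This property is preserved under mixtures, so it suffices to check the following cases.

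Suppose first that the mode is normal and the main message is intact. Let slot $j+1$ lie in group $k$. Later groups affect only their own and subsequent outputs, which are discarded. Whether group $k$ is served is decided by the earlier groups. Whether its own message is short or long matters only to later groups, so we may sum over this alternative. Group $k$ then undergoes $\cR$ or $\cS$. Both are mixtures of product channels, and the output string does not depend on $A^n$. Hence~\eqref{eq:causal} holds.

Suppose next that the mode is alarm and Bob receives the alarm message. The teleportation outcomes are uniform and independent of the input. For any buffer, the slots therefore undergo $\cM^{\ox n}$ followed by a random product of Weyl operators whose distribution does not depend on the input. This is again a mixture of product channels.

In the remaining cases the main message has been replaced. If Alice is in normal mode, none of her measurement outcomes on $A^n$ reaches Bob. If she is in alarm mode and Bob receives a normal message, the buffer carries a uniformly random string, and Bob discards the systems that this string would correct. In either case his output is independent of $A^n$.

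This proves~\eqref{eq:causal}. Together with Lemma~\ref{lem:group}(a), it shows that $\cP_n$ is $K$-causal for every buffer.

\paragraph{Choice of the buffer.}
The map $\cB\mapsto\cP_0$ is an affine map from the compact convex set of classical channels on $\Sigma^n$ to itself. Choose $\cB$ to be a fixed point, so that $\cP_0=\cB$ exactly.

When the slots receive states of $K$, the mode is normal and the main message is intact with probability $1-\kappa$, where $\kappa=e^{-\Omega(n)}$. This event is independent of $u$ and of the noise in the buffer. Let $e_\ell$ be the largest probability, over input strings, that $\cB$ changes one of the first $\ell$ symbols. On the event just described, $u_1$ arrives intact and the following symbols pass through the first positions of $\cB$. The fixed-point equation therefore gives $e_\ell\le\kappa+e_{\ell-1}$, with $e_0=0$. Hence $\cB$ is within $n\kappa$ of the noiseless classical channel.

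\paragraph{The error.}
Modify the protocol by making the main message and the buffer noiseless, and by serving all groups in normal mode. The last change affects only the branch in which all groups pass and some message is long. By Lemma~\ref{lem:group}(c), the modified channel is within
\[
\eta+n\kappa+2rb^{-2}
\]
of $\cP_n$. It applies the tests, followed by $\cR^{\ox r}$ in normal mode and by $\cM^{\ox n}$ in alarm mode. Its output string is $u$ or $0^n$, respectively. By Lemma~\ref{lem:group}(d), for each slot it is within $O(1/b)$ of $\cM$ on that slot tensored with a channel on the other systems.

Since $r$ is constant, the hypotheses of Lemma~\ref{lem:clock} hold with $\ve=O(1/n)$. For every large multiple $n$ of $r$, we obtain a catalyst of size $O(n)$ with error $O(1/n)$. As $\ve_K$ is nonincreasing, Theorem~\ref{thm:size}(i) follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

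Necessity was proved above. Suppose that $I(\cN)\ge I_K(\cM)$.

If $I(\cN)>0$, let $\cM'=(1-\delta)\cM+\delta\,\pi\tr$, with $0<\delta<1$. By convexity, $I_K(\cM')\le(1-\delta)I_K(\cM)<I(\cN)$. Theorem~\ref{thm:size}(i) gives $\cN\to_K\cM'$. Since $\Delta(\cM',\cM)\le\delta$ and $\delta$ is arbitrary, $\cN\to_K\cM$.

If $I(\cN)=0$, then by assumption $I(\cM,\rho)=0$ for some full-rank $\rho$. The Choi operator of $\cM$ is then a product, so $\cM$ outputs a fixed state. Bob can prepare it without a catalyst. \qed

\subsection{Proofs of Corollaries~\ref{cor:choi} and~\ref{cor:tomo}}

The criterion in Corollary~\ref{cor:choi} is Theorem~\ref{thm:main} with $\Kb=\{\pi\}$. For the other claims, let $\cM$ measure the sector of $\mathbb C^d\oplus\mathbb C^D$. It transmits the first sector perfectly and replaces the second by an erasure flag. Then $I(\cM)\ge2\log d$, while
\[
I(\cM,\pi)=h(p)+2p\log d,\qquad p=\frac d{d+D}.
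\]
This tends to zero as $D\to\infty$. Hence $\cN\to_{\{\pi\}}\cM$ for large $D$ whenever $I(\cN)>0$. The channel $\cM$ simulates the $d$-dimensional identity channel without a catalyst. However, $\cN$ cannot be $\{\pi\}$-catalytically transformed into that identity channel once $2\log d>I(\cN)$. So the relation is not transitive.

For Corollary~\ref{cor:tomo}, if $K$ spans the Hermitian operators, then $\Kb$ contains all states and Theorem~\ref{thm:main} applies. Otherwise, choose a nonzero Hermitian $G\perp K$. It suffices to find a channel $\cM$ whose unique capacity-achieving input $\rho$ has $\tr G\rho\ne0$. Then $I_K(\cM)<I(\cM)$, and an erasure channel $\cN$ with capacity strictly between these values violates the capacity criterion.

If $\tr G\ne0$, take the identity channel. If $\tr G=0$, choose a rank-one projector $P$ with $\tr GP\ne0$, and write $d=d_A\ge2$. Let $\cZ$ be the measurement channel with effects $P/2$ and $\1-P/2$. Let $\cM$ apply the identity or $\cZ$ with equal probabilities, and tell Bob which. Then
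\[
I(\cM,\rho)=S(\rho)+\tfrac12I(\cZ,\rho)
\]
is strictly concave and invariant under unitaries commuting with $P$. Its unique maximizer therefore has the form $\rho_p=pP+(1-p)(\1-P)/(d-1)$. On this family, $I(\cZ,\rho_p)=h(p/2)-p\log2$. At $p=1/d$, its derivative is $\frac12\log\frac{2d-1}4\ne0$, whereas $S(\rho_p)$ is stationary. The maximizer thus has $p\ne1/d$, and
\[
\tr G\rho_p=\frac{pd-1}{d-1}\,\tr GP\ne0 .
\]
This completes the proof. \qed

\section*{Data availability}

This work is theoretical and uses no data.

\begin{thebibliography}{99}
\small

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' IEEE Trans. Inf. Theory \textbf{48}, 2637 (2002).

\bibitem{BDHSW} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels,'' IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).

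\bibitem{BCR} M.~Berta, M.~Christandl, and R.~Renner, ``The quantum reverse Shannon theorem based on one-shot information theory,'' Commun. Math. Phys. \textbf{306}, 579 (2011).

\bibitem{JP} D.~Jonathan and M.~B. Plenio, ``Entanglement-assisted local manipulation of pure quantum states,'' Phys. Rev. Lett. \textbf{83}, 3566 (1999).

\bibitem{review} P.~Lipka-Bartosik, H.~Wilming, and N.~H.~Y. Ng, ``Catalysis in quantum information theory,'' Rev. Mod. Phys. \textbf{96}, 025005 (2024).

\bibitem{Duan} R.~Duan, Y.~Feng, X.~Li, and M.~Ying, ``Multiple-copy entanglement transformation and entanglement catalysis,'' Phys. Rev. A \textbf{71}, 042319 (2005).

\bibitem{SS} N.~Shiraishi and T.~Sagawa, ``Quantum thermodynamics of correlated-catalytic state conversion at small scale,'' Phys. Rev. Lett. \textbf{126}, 150502 (2021).

\bibitem{KDS} T.~V. Kondra, C.~Datta, and A.~Streltsov, ``Catalytic transformations of pure entangled states,'' Phys. Rev. Lett. \textbf{127}, 150503 (2021).

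\bibitem{Wilming} H.~Wilming, ``Entropy and reversible catalysis,'' Phys. Rev. Lett. \textbf{127}, 260402 (2021).

\bibitem{APS} J.~Ao, A.~Philip, and A.~Streltsov, ``Equivalence of correlated catalytic and marginal asymptotic transformations in quantum resource theories,'' arXiv:2611.06573.

\bibitem{RT} R.~Rubboli and M.~Tomamichel, ``Fundamental limits on correlated catalytic state transformations,'' Phys. Rev. Lett. \textbf{129}, 120506 (2022).

\bibitem{FL} K.~Fang and Z.-W. Liu, ``One-shot distillation with constant overhead using catalysts,'' arXiv:2410.14547.

\bibitem{MB} R.~Mothe and J.~Bavaresco, ``Efficient quantum-circuit simulation of classical control of computational order,'' arXiv:2611.17454.

\bibitem{Son} J.~Son, R.~Ganardi, S.~Minagawa, F.~Buscemi, S.~H. Lie, and N.~H.~Y. Ng, ``Catalytic channels are the only noise-robust catalytic processes,'' arXiv:2412.06900.

\bibitem{Jelinek} F.~Jelinek, ``Buffer overflow in variable length coding of fixed rate sources,'' IEEE Trans. Inf. Theory \textbf{14}, 490 (1968).

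\bibitem{AGHY} A.~Anshu, A.~Garg, A.~W. Harrow, and P.~Yao, ``Expected communication cost of distributed quantum tasks,'' arXiv:1605.04601.

\bibitem{RLBT} B.~Regula, L.~Lami, M.~Berta, and M.~Tomamichel, ``Quantum information processing under maximal distance measures,'' arXiv:2610.06842.

\bibitem{FWTB} K.~Fang, X.~Wang, M.~Tomamichel, and M.~Berta, ``Quantum channel simulation and the channel's smooth max-information,'' IEEE Trans. Inf. Theory \textbf{66}, 2129 (2020).

\bibitem{vDH} W.~van Dam and P.~Hayden, ``Universal entanglement transformations without communication,'' Phys. Rev. A \textbf{67}, 060302 (2003).

\bibitem{FBB} P.~Faist, M.~Berta, and F.~Brand\~ao, ``Thermodynamic capacity of quantum processes,'' Phys. Rev. Lett. \textbf{122}, 200601 (2019).

\bibitem{AC} C.~Adami and N.~J. Cerf, ``von Neumann capacity of noisy quantum channels,'' Phys. Rev. A \textbf{56}, 3470 (1997).

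\bibitem{TWH} R.~Takagi, K.~Wang, and M.~Hayashi, ``Application of the resource theory of channels to communication scenarios,'' Phys. Rev. Lett. \textbf{124}, 120502 (2020).

\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' Commun. Math. Phys. \textbf{347}, 291 (2016).

\bibitem{QWW} H.~Qi, Q.~Wang, and M.~M. Wilde, ``Applications of position-based coding to classical communication over quantum channels,'' J. Phys. A \textbf{51}, 444002 (2018).

\bibitem{LY} K.~Li and Y.~Yao, ``Reliable simulation of quantum channels: the error exponent,'' arXiv:2112.04475.

\bibitem{IH} S.~Ishizaka and T.~Hiroshima, ``Quantum teleportation scheme by selecting one of multiple output ports,'' Phys. Rev. A \textbf{79}, 042306 (2009).

\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain, ``Quantum communication using coherent rejection sampling,'' Phys. Rev. Lett. \textbf{119}, 120506 (2017).

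\bibitem{OFB} A.~Oufkir, O.~Fawzi, and M.~Berta, ``Optimality of meta-converse for channel simulation,'' arXiv:2410.08140.

\bibitem{LLL} Z.~Lin, S.-B. Li, and K.~Li, ``Quantum channel simulation: exact strong converse exponent and an explicit uniform protocol,'' arXiv:2612.39065.

\bibitem{Poulin} D.~Poulin, ``Macroscopic observables,'' Phys. Rev. A \textbf{71}, 022102 (2005).

\end{thebibliography}

\end{document}
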